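# See the World to Find Your Place: The Round Complexity of Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is drawn from the stochastic block model with $N$ nodes and expected degree $d$. Its nodes communicate for $r$ rounds, and each then picks a color meant to reflect its community. We prove that no algorithm beats random guessing when $(1+\frac{\log N}{d})\,d^r=o(N)$. This holds however pronounced the communities are, and even with unbounded messages, unique identifiers and shared randomness. The known argument stops at $d^r\approx\sqrt N$.

The bound is tight. At constant degree, everywhere above the Kesten–Stigum threshold, the best achievable accuracy rises from trivial to Bayes-optimal within $O(\log\log N)$ rounds of $\log_dN$. From logarithmic degree on, the elementary Averaging dynamics is asymptotically as fast as any distributed algorithm. The lower bound comes from a general variance inequality for random graphs, and it extends to quantum algorithms with prior entanglement.

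## 1 Introduction

Suppose that the nodes of a network may talk to their neighbors for $r$ rounds, with no limit on message size or local computation. Each node must then call itself red or blue. How large must $r$ be for the colors to reflect two hidden communities?

Becchetti, Clementi, Natale, Pasquale and Trevisan [1] showed that $O(\log N)$ rounds of a very simple rule suffice. Nodes repeatedly average random initial values and take their color from the sign of the last change. Their Averaging protocol can finish long before a random walk mixes, so the mixing time is not what limits distributed reconstruction. We identify the actual limit in the stochastic block model. It is the typical distance $\log_dN$, whatever the strength of the communities.

### 1.1 Our contributions

Let $a$ and $b$ be the expected internal and external degrees, so that $d=a+b$.

**A lower bound at the typical distance.** For $d\ge\log N$, reconstruction is impossible whenever $d^r=o(N)$, that is, until a node sees a constant fraction of all nodes. For constant $d>1$, it is impossible in $\log_dN-\log_d\log N-\omega(1)$ rounds (Theorem 3.4).

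**Averaging is optimal.** Suppose that $a/b>1$ is fixed and $d$ is at least a large multiple of $\log N$. If $d=N^{o(1)}$, Averaging matches the lower bound up to a factor $1+o(1)$. If $d=N^\alpha$ with $1/\alpha$ not an integer, it is at most *one round* slower than the best algorithm (Theorem 4.1). In these regimes, identifiers, long messages and unlimited computation give essentially no speed-up.

**All or nothing at constant degree.** Whenever $a>b>0$ and $(a-b)^2>a+b$, the accuracy of the best centralized estimator is attained in $\log_dN+O(\log\log N)$ rounds (Theorem 4.2). In particular, the leading term does not grow as the signal approaches the threshold.

**No agreement from a random topology.** The main new ingredient is Theorem 3.2. To color the communities, the nodes must agree on which one is blue. Past radius $\frac12\log_dN$, two typical views share many nodes and contain many cycles, so the random topology might supply such an agreement. We prove that it cannot. Below the stated radius, a typical view is asymptotically independent of *every* property of the whole graph.

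The proof studies the Markov chain that keeps the view of a random node and resamples the rest of the graph. One step of this chain contracts the Efron–Stein energy.

### 1.2 Related work and additional remarks

**Distributed reconstruction.** The approach of [1] has been extended to asynchronous communication [2, 3], volume-regular graphs [4] and nonlinear dynamics [5]. Fathi, Molla and Pandurangan [6] give a random-walk algorithm with small messages. These works provide upper bounds.

**Lower bounds.** The closest result we know is the folklore fact, written down by Kanade, Mossel and Schramm [7], that radius $o(\log N)$ does not suffice. Its proof uses the near-independence of two neighborhoods, which lasts until $d^r\approx\sqrt N$. No argument based on the information in a pair of views can go further in general. Indeed, when $b=0$, two larger views reveal whether their centers share a community by whether they intersect.

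Chiplunkar et al. [8] go somewhat beyond $\sqrt N$ in a query model, for testing clusterability. Gluch et al. [9] show that $N^{1/2+O(\varepsilon)}$ probes classify a node when the cut has conductance $\varepsilon$, provided that all queries consult one preprocessed sample. Such a common reference is what distributed nodes lack.

**Read-$k$ families and revealment.** Averages concentrate when their terms read *fixed* sets of independent variables and each variable is read by few terms [10]. A view, however, is selected by the same edges that it reads. Revealment bounds for adaptive algorithms [11] control only low Fourier levels, and small revealment alone does not prevent computing a balanced bit [12]. Our proof uses the geometry of shortest paths instead. Deducing a spectral gap from a gradient contraction is a familiar device in the theory of curvature for Markov chains [13]. Our treatment of identifiers follows the commutation argument of [14].

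**Centralized algorithms.** In our normalization, the reconstruction threshold at constant degree is $(a-b)^2=a+b$ [15, 16, 17]. The optimal accuracy was determined in [18, 19], and its robustness is studied in [20]. Our upper bounds are built from known tools. Theorem 4.1 is an $\ell_2$ version of the analysis in [1]. Theorem 4.2 runs the refinement scheme of [18] on a subgraph that the nodes can see in time. Its first estimate comes from the Bethe Hessian [21], used as in [22].

## 2 Preliminaries

**The block model.** The graph $\mathcal G_{2n,p,q}$ has node set $V=V_1\cup V_2$, where $|V_1|=|V_2|=n$ and $N=2n\ge4$. Edges are independent, with probability $p$ inside a community and $q$ across. Put
$$a=pn,\qquad b=qn,\qquad d=a+b,\qquad \theta=(a-b)/d,\qquad \chi=\mathbf 1_{V_1}-\mathbf 1_{V_2}.$$
The *overlap* of a coloring $f\in\{\pm1\}^V$ is $\operatorname{ov}(f)=|\langle f,\chi\rangle|/N$. Guessing gives overlap $o(1)$, and a perfect reconstruction gives $1$.

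We write $B_j(u)$ and $S_j(u)$ for the ball and the sphere of radius $j$, and $\operatorname{avg}_u$ for $\frac1N\sum_u$. Graphs are identified with their edge sets. An event holds *a.a.s.* if its probability tends to $1$. For a random vector $F$, let $\operatorname{Var}F=\mathbf E\|F-\mathbf EF\|^2$.

**Algorithms and views.** Identifiers are given by a uniformly random bijection $\pi:V\to[N]$, independent of $G$. Equivalently, the hidden bisection of the identifiers is uniform. Nodes know $N,p,q$ and their own identifier and degree, and they share an unlimited random string. In each round, every node broadcasts an arbitrary message to its neighbors.

Fix $r$, and let $Q_u(G)$ be the set of all pairs of nodes with an endpoint in $B_r(u)$. The *$r$-view* of $u$ is the rooted graph $G\cap Q_u(G)$, with the identifiers of the nodes in $B_r(u)$. After $r$ rounds, the output of $u$ is a function of the random string and of the isomorphism class of this view. If nodes initially know their neighbors' identifiers and address them individually, replace $r$ by $r+1$.

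> **Averaging protocol [1].** The initial values $x^{(0)}(u)$ are independent uniform signs. In round $t$, node $u$ sets $x^{(t)}(u)$ to the mean of $x^{(t-1)}$ over its neighbors. It is blue if $x^{(t)}(u)\ge x^{(t-1)}(u)$, and red otherwise.

## 3 No reconstruction before the typical distance

Until Theorem 3.4, $G$ is any random graph whose edges are independent, with probabilities $p_e$. Functions take values in a real Hilbert space.

For a set $Q$ of pairs, let $\mathbf E_QF(G)$ be the expectation of $F$ when $G$ is kept on $Q$ and resampled elsewhere. Define
$$T_uF(G)=\mathbf E_{Q_u(G)}F(G),\qquad T=\operatorname{avg}_uT_u .$$
If $G'$ agrees with $G$ on $Q_u(G)$, then $Q_u(G')=Q_u(G)$. Hence $T_u$ is conditional expectation given $G\cap Q_u(G)$. The operator $T$ is therefore self-adjoint, with spectrum in $[0,1]$, and it does not increase $\sup\|F\|$.

**Definition 3.1 (Load).** The load of $G$ at radius $r$ is
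$$\Lambda(G)=\max_x\ \operatorname{avg}_u\,\big(r+1-\operatorname{dist}(u,x)\big)_+^2 .$$

The load bounds the fraction of nodes that see any one node. When balls grow exponentially, it is comparable to the largest such fraction.

**Theorem 3.2 (No agreement).** *Let $k=\lceil\log N\rceil$ and $0<\kappa<1$, and suppose that $\mathbf P(\Lambda>\kappa)\le\kappa^{2k}$.*

1. *Every function $F$ of $G$ with $\sup\|F\|\le1$ satisfies $\operatorname{avg}_u\operatorname{Var}(T_uF)\le30\kappa$.*
2. *Suppose that each $f_u$ is a function of $G\cap Q_u(G)$ and of the restriction of $\pi$ to $B_r(u)$, with $\sup\|f_u\|\le1$. Then $\operatorname{Var}(\operatorname{avg}_uf_u)\le53\kappa$.*

Let $D_eF(G)=F(G+e)-F(G-e)$, and define the energy
$$\mathcal E(F)=\mathbf E\sum_{e\in G}\|D_eF\|^2=\sum_ep_e\,\mathbf E\|D_eF\|^2 .$$
The Efron–Stein inequality gives $\operatorname{Var}F\le\mathcal E(F)$. Applied directly to an average of outputs in a sparse graph, it yields only $O(N\kappa^2)$, which is the $\sqrt N$ barrier again. We apply it after $k$ steps of $T$.

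**Lemma 3.3 (Energy contraction).** *If $\sup\|F\|\le1$, $\kappa\le1$ and $\varepsilon=\mathbf P(\Lambda>\kappa)$, then*
$$\mathcal E(TF)\le16\kappa^2\,\mathcal E(F)+18N^2\varepsilon .$$

*Proof.* Let $j(u,e)$ be the distance from $u$ to the nearer endpoint of $e$. It does not depend on whether $e$ is present. Put $w(u,e)=(r+1-j(u,e))_+^2$. Thus $w(u,e)\ge1$ if $e\in Q_u$. If $e\notin Q_u$, then $w(u,e)=0$ and $D_eT_uF=0$. We claim that, for each $u$,
$$\mathbf E\sum_{e\in G\cap Q_u}\frac{\|D_eT_uF\|^2}{w(u,e)}\ \le\ 4\,\mathbf E\sum_{e\in G\cap Q_u}\|D_eF\|^2. \tag{1}$$

Fix $e$ with $p_e>0$ and condition on $e\in G$. The other edges remain independent. Let $Q^-=Q_u(G-e)$ and $Q^+=Q_u(G)$, so that $Q^-\subseteq Q^+$. Reveal $Q^-$ by breadth-first search in $G-e$, and let $\mathcal F$ be the resulting $\sigma$-field. It determines $w(u,e)$. On the event $e\in Q^-$ we have $D_eT_uF=Y+Z$, where
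$$Y=\mathbf E_{Q^+}F(G)-\mathbf E_{Q^-}F(G),\qquad Z=\mathbf E[D_eF\mid\mathcal F].$$
Here $Z$ is the direct effect of $e$, and $Y$ is the effect of seeing further because of $e$. By Jensen's inequality,
$$\|Z\|^2\le\mathbf E\big[\|D_eF\|^2\mid\mathcal F\big]. \tag{2}$$

To bound $Y$, continue the exploration, now also using $e$. As long as some unrevealed pair has an endpoint known to lie in $B_r(u)$, reveal one such pair. The process ends with exactly $Q^+$ revealed, so $Y$ is the total change of the Doob martingale of $F$ during it.

When $e'$ is revealed, the increment is $(\mathbf 1_{e'\in G}-p_{e'})\,\mathbf E[D_{e'}F\mid\text{past}]$. Since $D_{e'}F$ does not depend on the state of $e'$, the conditional second moment of this increment is at most
$$p_{e'}\,\mathbf E\big[\|D_{e'}F\|^2\mid\text{past}\big]=\mathbf E\big[\mathbf 1_{e'\in G}\|D_{e'}F\|^2\mid\text{past}\big].$$
Orthogonality of the increments gives
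$$\mathbf E\big[\|Y\|^2\mid\mathcal F\big]\le\mathbf E\Big[\sum_{e'\in G\cap(Q^+\setminus Q^-)}\|D_{e'}F\|^2\ \Big|\ \mathcal F\Big]. \tag{3}$$

Multiply (2) and (3) by $p_e\mathbf 1_{e\in Q^-}/w(u,e)$, take expectations, and sum over $e$. Since $\|Y+Z\|^2\le2\|Y\|^2+2\|Z\|^2$, the left side of (1) is at most
$$2\,\mathbf E\sum_{e'\in G\cap Q_u}\|D_{e'}F\|^2\Big(1+\sum_{e\in G:\ e'\notin Q_u(G-e)}\frac1{w(u,e)}\Big).$$
Fix a shortest path from $u$ to the nearer endpoint of $e'$. Any edge whose deletion hides $e'$ from $u$ lies on this path. The edges of the path have distinct values of $j(u,\cdot)$ in $\{0,\dots,r-1\}$. The inner sum is therefore at most $\sum_{i\ge2}i^{-2}<1$, which proves (1).

On the event $\Lambda\le\kappa$, every pair $e$ satisfies
$$\operatorname{avg}_u\mathbf 1_{e\in Q_u}\le\operatorname{avg}_uw(u,e)\le2\kappa. \tag{4}$$
On this event, Cauchy–Schwarz gives
$$\|D_eTF\|^2\le2\kappa\ \operatorname{avg}_u\mathbf 1_{e\in Q_u}\frac{\|D_eT_uF\|^2}{w(u,e)} .$$
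On every graph, both $\sum_e\|D_eF\|^2$ and $\sum_e\|D_eTF\|^2$ are at most $2N^2$. Using (1), and then (4) a second time, we obtain
$$\mathcal E(TF)\le8\kappa\,\mathbf E\sum_{e\in G}\|D_eF\|^2\operatorname{avg}_u\mathbf 1_{e\in Q_u}+2N^2\varepsilon\le8\kappa\big(2\kappa\,\mathcal E(F)+2N^2\varepsilon\big)+2N^2\varepsilon .\qquad\square$$

*Proof of Theorem 3.2.* We may assume $\kappa\le1/30$. Iterating Lemma 3.3 from $\mathcal E(F)\le2N^2$ gives
$$\operatorname{Var}(T^kF)\le\mathcal E(T^kF)\le2N^2(4\kappa)^{2k}+36N^2\kappa^{2k}\le(30\kappa)^{2k},$$
where we used $N^2\le e^{2k}$ and $k\ge2$.

Let $\nu$ be the spectral measure of $F-\mathbf EF$ for $T$. Its mass is $v=\operatorname{Var}F\le1$, and $\int x^{2k}d\nu=\operatorname{Var}(T^kF)$. By Hölder's inequality,
$$\operatorname{avg}_u\operatorname{Var}(T_uF)=\int x\,d\nu\le30\kappa\,v^{1-1/(2k)}. \tag{5}$$
This proves the first claim.

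For the second, put $g_u=\mathbf E[f_u\mid G]$ and $F=\operatorname{avg}_ug_u$. Since $T_ug_u=g_u$,
$$v=\operatorname{avg}_u\mathbf E\langle g_u,\,T_u(F-\mathbf EF)\rangle\le\big(\operatorname{avg}_u\operatorname{Var}(T_uF)\big)^{1/2}. \tag{6}$$
Together with (5), this gives $v^{1+1/(2k)}\le30\kappa$. If $v\ge1/N$, then $v\le30\sqrt e\,\kappa\le50\kappa$. Otherwise $v\le\kappa$, because $\Lambda\ge1/N$ forces $\kappa\ge1/N$.

It remains to account for the identifiers. Given $G$, each node belongs to at most $\Lambda N$ of the balls $B_r(u)$. Lemma A.1 then gives $\operatorname{Var}(\operatorname{avg}_uf_u\mid G)\le\min\{1,2\Lambda\}$, whose expectation is at most $3\kappa$. The law of total variance completes the proof. $\square$

**Stochastic block model.** Set
$$\eta_r=\Big(1+\frac{\log N}{d}\Big)\frac{d^r}{N}.$$

**Theorem 3.4 (Lower bound).** *For every $d_0>1$ there is a constant $C$ with the following property. Let $G\sim\mathcal G_{2n,p,q}$ with $d\ge d_0$, and suppose that $\eta_r\le1$. Then the coloring $f$ produced by any $r$-round algorithm satisfies*
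$$\mathbf E\big[\operatorname{ov}(f)^2\big]\le C\,\eta_r\log(e/\eta_r).$$

*Proof.* Fix the shared random string. The law of $(G,\pi)$ is invariant under permutations of $V$ that preserve or exchange the communities. These act transitively, so $\mathbf Ef_u$ does not depend on $u$. Hence $\operatorname{avg}_u\chi(u)f_u$ has mean zero.

By Lemma A.2, we can apply Theorem 3.2 to the functions $\chi(u)f_u$ with $\kappa=O(\eta_r\log(e/\eta_r))$. If this $\kappa$ is at least $1$, the claim is trivial. $\square$

## 4 Reconstruction at the typical distance

### 4.1 Tight analysis of the Averaging protocol

**Theorem 4.1 (Averaging is optimal).** *Fix $\theta\in(0,1)$. There are constants $C_0,C_1$ such that, if $d\ge C_0\log N$, then a.a.s. the Averaging protocol has overlap $1-o(1)$ at every round*
$$t\ \ge\ t_0=1+\Big\lceil\frac{\log(N\log d)}{\log(d/C_1)}\Big\rceil .$$

For $d=N^{o(1)}$ we have $t_0=(1+o(1))\log_dN$, while Theorem 3.4 excludes all $r\le\log_dN-1$. For $d=N^\alpha$ with $1/\alpha$ not an integer, $t_0=\lfloor1/\alpha\rfloor+2$ for large $N$, while Theorem 3.4 excludes $r=\lfloor1/\alpha\rfloor$.

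*Proof.* Let $A$ and $D$ be the adjacency and degree matrices. Put $\bar A=\frac dN(\mathbf 1\mathbf 1^\top+\theta\chi\chi^\top)=\mathbf EA+pI$. For independent edges with probabilities $O(d/N)$ and $d=\Omega(\log N)$, a.a.s. $\|A-\mathbf EA\|=O(\sqrt d)$ [23, Theorem 5.2]. For $C_0$ large, a.a.s. all degrees lie in $[d/2,2d]$.

Let $J=\sqrt d\,D^{-1/2}$. Since $(D-dI)\mathbf 1=(A-\bar A)\mathbf 1$,
$$\|(J^{\pm1}-I)\chi\|=\|(J^{\pm1}-I)\mathbf 1\|=O(\sqrt{N/d}).$$
The symmetric matrix $M=JAJ/d$ therefore satisfies $\|M-\bar A/d\|=O(d^{-1/2})$. Its top eigenvalue is $1$, and its second is $\lambda_2=\theta+o(1)$. All others have modulus at most some $\lambda$ with $(\lambda/\lambda_2)^2\le C_1/d$. By the Davis–Kahan theorem, there is a unit eigenvector $w$ for $\lambda_2$ such that $w$, $Jw$ and $J^{-1}w$ are all within $O(d^{-1/2})$ of $\chi/\sqrt N$.

Since $D^{-1}A=JMJ^{-1}$,
$$x^{(t-1)}-x^{(t)}=\xi\,\lambda_2^{t-1}(1-\lambda_2)\,Jw+e^{(t)},\qquad\|e^{(t)}\|=O(\lambda^{t-1}\sqrt N),$$
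where $\xi=\langle J^{-1}w,x^{(0)}\rangle$. Given $G$, the difference $\xi-\langle\chi,x^{(0)}\rangle/\sqrt N$ has mean zero and variance $O(1/d)$. Thus $\xi$ is asymptotically standard normal.

For $t\ge t_0$ we have $N(\lambda/\lambda_2)^{2(t-1)}\le1/\log d\to0$. So a.a.s., uniformly in $t\ge t_0$, a scalar multiple of $x^{(t-1)}-x^{(t)}$ lies within $o(\sqrt N)$ of $\chi$. Its signs agree with $\chi$ at all but $o(N)$ nodes. $\square$

### 4.2 Optimal reconstruction for sparse graphs

Now let $a>b>0$ be constants. The labeled neighborhoods of finitely many random nodes converge to independent copies of the *broadcast tree* [15]. This is a Galton–Watson tree with Poisson$(d)$ offspring, in which each child copies its parent's label with probability $(1+\theta)/2$.

Suppose that we observe this tree to depth $R$, together with independent noisy copies of its labels at depth $R$, each correct with probability $(1+\beta)/2$. Let $\rho_R(\beta)$ be the best possible correlation of a $\pm1$ guess with the root label. Put $\rho^*=\lim_R\rho_R(1)$, which is positive when $(a-b)^2>d$.

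Yu and Polyanskiy [19, Theorem 1] prove that the law of the root's log-likelihood ratio has the same limit for every nontrivial symmetric observation channel. Consequently,
$$\lim_{R\to\infty}\rho_R(\beta)=\rho^*\qquad\text{for every }\beta\in(0,1]. \tag{7}$$

**Theorem 4.2 (All or nothing).** *Let $a>b>0$ be constants with $(a-b)^2>a+b$. There is a constant $C$ such that the largest expected overlap achievable in $r$ rounds tends to*
$$\begin{cases}0&\text{if } r\le\log_dN-\log_d\log N-\omega(1),\\[2pt] \rho^*&\text{if } r\ge\log_dN+C\log\log N.\end{cases}$$

*Outline of proof.* The first case is Theorem 3.4. In the second, nodes cannot simply collect their component, whose diameter exceeds $\log_dN$ by a constant factor. However, nodes whose neighborhoods grow quickly are all close to one another, and they make up almost all of the giant component. Their neighborhoods suffice for a weak estimate, which each of them refines near itself. The full proof is in Appendix B.

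## 5 More communities and quantum messages: An outlook

The use of vector-valued functions in Theorem 3.2 gives two extensions. In both, $d\ge d_0>1$ and $C$ depends only on $d_0$.

**Theorem 5.1 (More communities).** *Consider $K$ equal communities, with edge probabilities $p$ inside and $q$ across, and expected degrees at most $d$. Let an $r$-round algorithm with $\eta_r\le1$ output vectors of norm at most $1$. Let $\bar f_i$ be their mean over community $V_i$. Then*
$$\mathbf E\|\bar f_i-\bar f_j\|^2\le CK^2\eta_r\log(e/\eta_r).$$

*Proof.* Repeat the proof of Theorem 3.4 with $\mathbf 1_{V_i}-\mathbf 1_{V_j}$ in place of $\chi$. $\square$

Encoding colors as orthonormal vectors shows that a large palette, such as the signatures of [1], does not help. The theorem also applies to bounded node embeddings computed by message-passing networks of depth $r$ and any width.

In a *quantum* algorithm, the node with identifier $i$ holds a work register and a message register $M_{ij}$ for each $j$. The joint initial state $\psi$ is arbitrary, but independent of the input. In each round, every node applies a unitary to its registers, and then $M_{ij}$ and $M_{ji}$ are swapped along every edge. Finally, each node measures a $\pm1$ observable. A node's operations may depend on its own and its neighbors' identifiers.

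**Theorem 5.2 (Quantum algorithms).** *Theorem 3.4 holds for $r$-round quantum algorithms with prior entanglement, with $\eta_{r+1}$ in place of $\eta_r$.*

*Proof.* Let $O_u$ be the observable of $u$, conjugated by the whole circuit. Gates outside its backward light cone cancel. So the unit vector $O_u\psi$ is a function of the $(r+1)$-view of $u$. Moreover,
$$\mathbf E\big[\operatorname{ov}(f)^2\mid G,\pi\big]=\big\|\operatorname{avg}_u\chi(u)\,O_u\psi\big\|^2 .$$
Apply the proof of Theorem 3.4 to these vectors. $\square$

Two questions remain open at constant degree. The first is the position of the transition inside the $O(\log\log N)$ window, where nodes of unusually high degree become visible early. The second is whether small messages can reach $(1+o(1))\log_dN$ rounds, since the algorithm of Theorem 4.2 uses long ones.

# Appendix

## A Identifiers and load

**Lemma A.1.** *Let $(I_u)_{u\in V}$ be fixed subsets of $V$, with every node in at most $\delta N$ of them. If $f_u$ depends only on $\pi|_{I_u}$ and $\sup\|f_u\|\le1$, then $\operatorname{Var}(\operatorname{avg}_uf_u)\le2\delta$.*

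*Proof.* Let $R_u$ be conditional expectation given $\pi|_{I_u}$. It averages over the permutations of $V$ that fix $I_u$ pointwise. Let $\mathcal L=\sum_\tau(I-\tau)$, where $\tau$ ranges over the transpositions of $V$. This operator commutes with all permutations, and hence with $R_u$.

For a scalar function $h$, we therefore have
$$\langle R_uh,\mathcal Lh\rangle=\langle R_uh,\mathcal LR_uh\rangle=\tfrac12\sum_\tau\|(I-\tau)R_uh\|_2^2 .$$
Since $(I-\tau)R_uh=0$ unless $\tau$ meets $I_u$, the same quantity equals
$$\tfrac12\sum_{\tau\text{ meets }I_u}\langle(I-\tau)R_uh,\,(I-\tau)h\rangle .$$
Cauchy–Schwarz now bounds it by $\frac12\sum_{\tau\text{ meets }I_u}\|(I-\tau)h\|_2^2$.

A transposition meets at most $2\delta N$ of the sets. So $R=\operatorname{avg}_uR_u$ satisfies $\langle Rh,\mathcal Lh\rangle\le2\delta\langle h,\mathcal Lh\rangle$. As $\langle h,\mathcal Lh\rangle>0$ for nonconstant $h$, every eigenvalue of $R$ on mean-zero functions is at most $2\delta$. This bound extends coordinatewise to vector-valued functions. As in (6), the variance $v$ then satisfies $v\le\sqrt{2\delta v}$. $\square$

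**Lemma A.2.** *Let $G$ have independent edges and expected degrees at most $d$, where $d\ge d_0>1$. If $\eta=\eta_r\le1$, then*
$$\mathbf P\big(\Lambda>C(d_0)\,\eta\log(e/\eta)\big)\le\eta^{2\lceil\log N\rceil}.$$

*Proof.* Fix a node $x$ and write $S_i=S_i(x)$. The size of $S_i$ is at most the number of edges from $S_{i-1}$ to undiscovered nodes. So, for $\lambda\ge0$,
$$\mathbf Ee^{\lambda|S_i|}\le\mathbf Ee^{d(e^\lambda-1)|S_{i-1}|}.$$
Choose $c$ with $2cd_0/(d_0-1)=\log2$. Given $j$, put $\lambda_j=cd^{1-j}$ and $\lambda_{i-1}=d(e^{\lambda_i}-1)\le d\lambda_ie^{\lambda_i}$. Downward induction gives
$$\lambda_i\le cd^{1-i}\exp\Big(\sum_{i<l\le j}\lambda_l\Big)\le2cd^{1-i}\qquad(0\le i\le j).$$
Hence $\mathbf E\exp(cd^{1-j}|S_j|)\le e^{2cd}$, and Markov's inequality gives
$$\mathbf P\Big(|S_j|>\big(2+\tfrac{s}{cd}\big)d^j\Big)\le e^{-s}.$$
Take $s=4\log N\cdot\log(e/\eta)$. The union bound over $x$ and $j$ costs $N^2e^{-s}\le\eta^{2\lceil\log N\rceil}$. Finally, $\sum_{j\le r}(r+1-j)^2d^j=O(d^r)$, with a constant depending only on $d_0$. $\square$

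## B Sparse block models

Throughout, $a>b>0$ are constants and $\mu=a-b>\sqrt d$. In particular, $d>1$ and $\mu>1$.

### B.1 A subgraph that all central nodes see

Let $r_0=\lceil5\log_d\log N\rceil$. Call $x$ *central* if $|B_{r_0}(x)|\ge\log^4N$.

**Lemma B.1.** *(i) A.a.s. any two central nodes are at distance at most $\log_dN+O(\log\log N)$.*

*(ii) For a given node $x$, the probability that exactly one of the events "$x$ is central" and "$S_j(x)\ne\emptyset$" holds tends to $0$ as $N\to\infty$ and then $j\to\infty$.*

*Proof.* Suppose that an explored ball has at most $N^{2/3}$ nodes and its last sphere has $s$ nodes. The size of the next sphere is a sum of independent indicators, with mean $ds(1-O(N^{-1/3}))$. By the Chernoff bound, it is at least $ds(1-s^{-1/4})$, except with probability $e^{-c\sqrt s}$.

Put $s^*=\sqrt N\log N$. Starting from a sufficiently large size $s_0$, these sizes grow geometrically, and the product of the factors $1-s^{-1/4}$ stays above $1/2$. So, for $j\le r_0$, the following holds except with probability $O(e^{-c\sqrt{s_0}})$:

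> If $|S_j(x)|\ge s_0$, then $|S_{j+i}(x)|\ge d^i$ until some sphere around $x$ has reached size $s^*$.

Before that time the ball has $O(s^*\log N)$ nodes, so the one-step estimate applies throughout.

For (i), a central node has a sphere of size at least $\log^3N$ within radius $r_0$. Take $s_0=\log^3N$ and a union bound. A.a.s. every central node has a sphere of size at least $s^*$ within radius $r_0+\lceil\log_ds^*\rceil$.

Now fix $x,y,i,j$, and reveal the pairs meeting $B_{i-1}(x)\cup B_{j-1}(y)$. If $B_i(x)$ and $B_j(y)$ are disjoint, the pairs between their last spheres are unrevealed. If both spheres have size at least $s^*$, these pairs contain no edge with probability at most $e^{-\Omega(\log^2N)}$. A union bound over $x,y,i,j$ proves (i).

For (ii), fix $j$ and a large constant $s_0$. A node with $S_j(x)=\emptyset$ is central with probability $o(1)$. A node with $|S_j(x)|\ge s_0$ fails to be central with probability $O(e^{-c\sqrt{s_0}})$. In the limiting tree, $\mathbf P(0<|S_j|<s_0)\to0$ as $j\to\infty$. Finally, let $s_0\to\infty$. $\square$

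**Lemma B.2.** *There is a constant $c>0$ with the following property. From the $r_0$-views of the central nodes one can compute $z_1,z_2\in[-1,1]^V$, vanishing outside their $r_0$-balls, such that a.a.s. $\max_i|\langle z_i,\chi\rangle|\ge cN$.*

*Proof.* We follow the strategy of [22], with the Bethe Hessian $H(s)=I-sA+s^2(D-I)$.

*Few negative eigenvalues.* A.a.s. all but two eigenvalues of the nonbacktracking matrix $\mathcal B$, counted with multiplicity, have modulus at most $\sqrt d+o(1)$ [24]. The Ihara–Bass formula states that
$$\det(I-s\mathcal B)=(1-s^2)^{|G|-N}\det H(s).$$
Thus, for fixed $0<s<1/\sqrt d$, the function $\det H$ has at most two zeros in $(0,s]$, counted with multiplicity. The eigenvalues of $H$ can be chosen analytic in $s$, and they equal $1$ at zero. Hence $H(s)$ has at most two negative eigenvalues.

*A negative direction.* Let $W_\ell(v)=\mu^{-\ell}\sum_{w\in S_\ell(v)}\chi(w)$. At the root of the broadcast tree, this is a martingale starting from the root label, and $\mathbf EW_\ell^2=1+d\mu^{-2}\,\mathbf EW_{\ell-1}^2$. It therefore converges in $L^2$. The limit vanishes on finite trees and has second moment $\alpha=(1-d/\mu^2)^{-1}$.

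Around a typical edge $uv$, the limiting graph consists of two broadcast trees with joined roots, independent given the root labels. Their martingale limits $X,Y$ satisfy $\mathbf EXY=\theta$. The values $W_\ell(u)$ and $W_\ell(v)$ converge to $X+Y/\mu$ and $Y+X/\mu$. Summing over ordered adjacent pairs, we have
$$y^\top H(s)y=(1-s^2)\sum_uy_u^2+\sum_{(u,v)}\big(s^2y_u^2-s\,y_uy_v\big).$$
The expected contribution per node of the limiting vector is thus
$$(1-s^2)\alpha+ds^2\,\mathbf E\Big(X+\frac Y\mu\Big)^2-ds\,\mathbf E\Big(X+\frac Y\mu\Big)\Big(Y+\frac X\mu\Big)=(1-s\mu)\Big(\alpha-\frac{s(d\alpha+1)}\mu\Big). \tag{8}$$
At $s=1/\mu$, the last factor equals $1-\mu^{-2}>0$. Fix $s\in(1/\mu,1/\sqrt d)$ for which (8) is negative.

*Restriction to central nodes.* Let $\mathcal K$ be the set of central nodes $v$ such that all degrees in $B_\ell(v)$ are at most $\Delta$. Put $L_{vw}=\mu^{-\ell}\,\mathbf 1\{v\in\mathcal K,\ w\in S_\ell(v)\}$ and $M=L^\top H(s)L$.

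Each node's contribution to $\chi^\top M\chi$ is bounded in terms of $\ell$ and $\Delta$. By local convergence and Lemma B.1(ii), $\chi^\top M\chi/N$ converges in probability to the corresponding tree expectation, with "central" replaced by "in an infinite tree". As $\Delta\to\infty$ and then $\ell\to\infty$, this expectation tends to (8). We can therefore fix $\ell$ and $\Delta$ so that a.a.s. $\chi^\top M\chi\le-\Omega(N)$.

The matrix $M$ is computable from the given views, and it has at most two negative eigenvalues. Its norm is $O(1)$, since $L$ has row and column sums at most $\Delta^\ell$ and only the $\mathcal K\times\mathcal K$ block of $H(s)$ is used. Take orthonormal eigenvectors $y_1,y_2$ for the negative eigenvalues, using zero for a missing one. One of them satisfies $|\langle\sqrt Ny_i,\chi\rangle|=\Omega(N)$.

Truncating the entries of $\sqrt Ny_i$ to $[-\Gamma,\Gamma]$ changes this inner product by at most $N/\Gamma$. For a large constant $\Gamma$, let $z_i$ be the truncated vector divided by $\Gamma$. $\square$

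### B.2 Proof of Theorem 4.2

**An idealized rule.** We adapt the scheme of [18]. Let $c$ be as in Lemma B.2, put $\beta=c/4$, and fix integers $R$ and $m$. Let $U$ be the set of nodes with identifiers at most $m$. Let $h\in U$ have the largest degree, with ties broken by identifier. Node $u$ estimates $\chi(u)\chi(h)$ as follows.

1. Delete all edges meeting $U'=U\cup B_{R-1}(u)$, obtaining $G'$. Compute $z_1,z_2$ from $G'$ by Lemma B.2. Let $\bar z_i=\operatorname{avg}_vz_i(v)$.
2. Compute $\hat\gamma_i=\theta^{-1}\big(\frac1{\deg h}\sum_{w\sim h}z_i(w)-\bar z_i\big)$, using the neighbors of $h$ in $G$. Choose $i$ to maximize $|\hat\gamma_i|$.
3. Give each $v\in S_R(u)$ an independent random sign with mean $\beta(z_i(v)-\bar z_i)/\hat\gamma_i$.
4. Treat these signs as the noisy labels in the definition of $\rho_R(\beta)$, and output the more likely root label.

The node outputs a fair coin if $h$ is isolated, if $|\hat\gamma_i|<c/2$, if the explored neighborhood is not a tree, or in case of a tie. The means in step 3 thus lie in $[-1,1]$.

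**Accuracy.** Condition on $U'$, its identifiers, and the edges meeting it. The size of $U'$ is bounded in probability. A.a.s. the explored neighborhoods of $u$ and of the nodes in $U$ are disjoint trees.

The conditional law of $G'$ is that of $G$ given that the nodes of $U'$ are isolated. For bounded $|U'|$, this event has probability bounded away from zero, so Lemma B.2 applies to $G'$. With $\gamma_i=\langle z_i,\chi\rangle/N$, a.a.s. $\max_i|\gamma_i|\ge c$.

The conditional law of $G'$ with its identifiers is invariant under permutations of $V_1\setminus U'$ and of $V_2\setminus U'$. Condition also on the empirical distributions of $(z_1,z_2)$ in these two sets. The values at $S_R(u)$ and at the neighbors of $h$ are then samples without replacement from their respective communities. They are asymptotically independent, and $z_i(v)$ has mean $\bar z_i+\chi(v)\gamma_i+o(1)$.

In the limit, $\deg h$ is the maximum of $m$ independent Poisson$(d)$ variables. Each neighbor of $h$ independently shares its label with probability $(1+\theta)/2$. By Chebyshev's inequality, there are $\delta_m\to0$ such that
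$$|\hat\gamma_i-\chi(h)\gamma_i|\le\delta_m\qquad(i=1,2)$$
except with probability $\delta_m+o(1)$.

On this event, the signs in step 3 are asymptotically independent, with means $\beta\chi(v)\chi(h)+O(\delta_m)$. Since $\mathbf E|S_R(u)|\le d^R$, the input to step 4 is within total variation distance $O(d^R\delta_m)+o(1)$ of the tree experiment with labels $\chi(\cdot)\chi(h)$. Therefore
$$\mathbf E[f_u\,\chi(u)\chi(h)]\ge\rho_R(\beta)-O(d^R\delta_m)-o(1). \tag{9}$$

**Implementation.** Nodes forward all they know for $\log_dN+C\log\log N$ rounds. A noncentral node outputs a fair coin. By Lemma B.1(i), a.a.s. each central node receives the $r_0$-views of all central nodes. It recognizes them by the sizes of their balls, which an incomplete view can only underestimate. Deleting edges creates no central nodes, so it can carry out step 1. For $h$ it uses the central node of $U$ with the largest degree.

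This differs from the idealized rule only if $h$ is not central, or if $u$ is not central although $S_R(u)\neq\emptyset$. By Lemma B.1(ii), the first event has the same limiting probability as the extinction of all subtrees of $h$. This tends to $0$ as $m\to\infty$. The limiting probability of the second event tends to $0$ as $R\to\infty$.

Since $\operatorname{ov}(f)\ge\operatorname{avg}_uf_u\chi(u)\chi(h)$, we can combine (9) with (7), choosing $R$ large and then $m$ large. Letting both grow sufficiently slowly with $N$ gives $\mathbf E\operatorname{ov}(f)\ge\rho^*-o(1)$.

**No estimator exceeds $\rho^*$.** This bound is from [15, 18], where labels are independent. We include the argument for exact bisections. Regard $\chi$ as a uniform bisection of the identifiers. Given $G$, its probability is proportional to $\zeta^{e(\chi)}$, where $e(\chi)$ counts the edges inside communities and $\zeta=\frac{p(1-q)}{q(1-p)}\to a/b$.

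Fix $u$ and $R$. Let $I$ be the set of isolated nodes other than $u$ among the first $\sqrt N$ identifiers. Let $\mathcal F_u$ reveal $G$, the estimator's coins, and all labels outside $B_{R-1}(u)\cup I$.

A.a.s. $|I|\to\infty$ and the labels in $I$ are asymptotically balanced, while $|B_{R-1}(u)|$ is bounded in probability. Summing over the labels in $I$ thus gives binomial coefficients that agree up to a factor $1+o(1)$ across all labelings of $B_{R-1}(u)$. The conditional law on this ball is therefore asymptotically that of the broadcast tree given its labels at depth $R$. Hence
$$\mathbf E\big|\mathbf E[\chi(u)\mid\mathcal F_u]\big|\le\rho_R(1)+o(1).$$

Put $O=\langle f,\chi\rangle/N$, and let $\phi(x)$ be $x/\varepsilon$ truncated to $[-1,1]$. The field $\mathcal F_u$ determines $f_u$, and it determines $\phi(O)$ up to an error tending to zero in probability. It follows that
$$\mathbf E|O|\le\varepsilon+\operatorname{avg}_u\mathbf E[\phi(O)f_u\chi(u)]\le\varepsilon+\rho_R(1)+o(1).$$
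Letting $\varepsilon\to0$ and $R\to\infty$ completes the proof. $\square$
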